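# A Cube-Root Barrier for Value-Based Learning in Noisy Newcomblike Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell, Linsefors, Oesterheld and Skalse (2021) showed that value-based agents in Newcomblike environments can converge only to ratifiable policies, and asked for theory to explain the slow convergence in their experiments. We give a tight answer for one-state environments whose rewards carry an arbitrarily small amount of additive uniform noise. Let an agent compute its policy from the time and its sample-average $Q$-values, by any rule at all. For almost every choice of payoffs in Death in Damascus, its regret is almost surely not $o(T^{1/3})$. A softmax agent with temperature $t^{-1/3}$ and a small enough exploration floor attains $O(T^{1/3})$, while an agent that stores its policy separately attains expected regret $O(\log T)$. More generally, after almost every action-dependent shift of the rewards of a smooth finite-outcome environment, no fully mixed ratifiable policy is approached at rate $o(t^{-1/3})$. Boundedly many bits of side information per step do not help. For rules that depend only on differences of $Q$-values, other decreasing, non-summable learning rates can improve the exponent only by making the $Q$-values converge more slowly.

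## 1 Introduction

Suppose that a navigation service sends each of its users over one of two bridges. The delay on a bridge is proportional to the share of users sent there, so the reward of a recommendation depends on the service's policy. The best policy splits the traffic so that the two delays are equal. A value-based learner estimates the two delays and computes its split from these estimates. This creates a difficulty: the better the split, the closer together the estimates become, and the less they say about which split produced them.

Bell et al. (2021) introduced *Newcomblike decision processes* (NDPs) to model environments that respond to the agent's policy. They proved that an agent that is greedy in the limit, and whose $Q$-values are accurate in the limit, can converge only to a *ratifiable* policy, meaning one whose actions are optimal when that policy is followed. In their experiments, convergence was slow even on very simple problems, and their Sect. 6 asks for theoretical results that support this observation.

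One might hope to cure the slowness with a better cooling schedule, or by replacing softmax with a better rule. We show that this can help only up to a point. Here is the reason, informally, for two actions and sample averages. To keep its policy within $\epsilon$ of an unknown mixed target, the agent must represent about $1/\epsilon$ different policies by the difference of its two $Q$-values. That difference has size about $\epsilon$. An error of $\epsilon$ in the policy takes about $\epsilon^{-2}$ steps to show in the rewards, and in that time an average of $t$ rewards wanders by about $1/(t\epsilon)$. So the difference has only about $t\epsilon^2$ distinguishable values, which forces $\epsilon\gtrsim t^{-1/3}$.

**Contributions** Our lower bounds concern fully mixed ratifiable policies in generic one-state NDPs with smooth responses and noisy rewards. In Sect. 2 we prove the $t^{-1/3}$ barrier for every rule applied to sample averages, with any number of actions. In Sect. 3 we prove a trade-off between the accuracy of the policy and that of the $Q$-values, for shift-invariant rules with general learning rates. In Sect. 4 we show that both results are tight in Death in Damascus, and that storing the policy removes the barrier there.

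### 1.1 Noisy Bandit NDPs

There are $k\ge2$ actions, and we put $d=k-1$. A policy is a point $\pi$ of the probability simplex $\Delta$. The fully mixed policies form the interior $\Delta^\circ$. We write $|\cdot|$ for the maximum norm and $\mathbf 1$ for the all-ones vector.

In a *noisy bandit NDP*, taking action $a$ under policy $\pi$ produces an outcome $o$ from a finite set, with probability $h(o\mid a,\pi)$. We assume that $h$ is twice continuously differentiable on $\Delta$ and positive on $\Delta^\circ$. The reward is $R(a,o)+\xi$, where $\xi$ is independent and uniform on $[-\sigma,\sigma]$, for some fixed $\sigma>0$. Any matrix game played against a copy of oneself is of this form once the noise is added.

Let $q_\pi(a)$ be the expected reward of $a$ under $\pi$. A policy $p\in\Delta^\circ$ is ratifiable exactly when $q_p=U\mathbf 1$ for some number $U$. If the agent follows $\pi_0,\pi_1,\dots$, we measure its progress towards $p$ by

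$$\Lambda_T=\sum_{t<T}|\pi_t-p|^2 .$$

**Death in Damascus** (Gibbard and Harper, 1976): The agent goes to city 1 or city 2. Death picks a city independently, using the agent's policy. The payoff is $c_0$, reduced by $c_a>0$ if they meet in city $a$.

Apart from the noise, the two versions in Bell et al. have $(c_0,c_1,c_2)=(10,10,10)$ and $(10,10,5)$. Put $\kappa=c_1+c_2$, $p(1)=c_2/\kappa$ and $U=c_0-c_1c_2/\kappa$. With $u=\pi(1)-p(1)$,

$$q_\pi(1)=U-c_1u,\qquad q_\pi(2)=U+c_2u,\qquad \pi\cdot q_\pi=U-\kappa u^2. \tag{1}$$

So $p$ is both the only ratifiable policy and the optimal policy. The *regret* $\sum_{t<T}(U-\pi_t\cdot q_{\pi_t})$ equals $\kappa\Lambda_T$.

### 1.2 Value-Based Agents

The agent starts from a fixed $Q_0\in\mathbb R^k$. At step $t$ it draws $a_t\sim\pi_t$, receives $r_t$, and changes one entry:

$$Q_{t+1}(a_t)=(1-\alpha_t)Q_t(a_t)+\alpha_tr_t .$$

The learning rate $\alpha_t\in[0,1]$ may depend on $t$ and on $a_0,\dots,a_t$. Let $N_t(a)$ count the plays of $a$ before step $t$. The agent has *gain* $\omega\in(0,1]$ if $\alpha_t=\omega/N_{t+1}(a_t)$. Gain 1 gives *sample averages*.

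The policy is

$$\pi_t=\Phi_t(Q_t,M_t),\qquad M_t\in\{1,\dots,m_t\},$$

where $\Phi_t$ is any Borel function and $m_t$ is non-decreasing. The *side information* $M_t$ is any Borel function of the past actions and rewards. Softmax and $\epsilon$-Greedy agents, with any schedules, have $m_t=1$. We do not assume that $\Phi_t$ is continuous, monotone, symmetric or greedy.

We call the agent *shift-invariant* if $\Phi_t(y,j)$ depends on $y$ only through the differences $Dy=(y(a)-y(k))_{a<k}\in\mathbb R^d$.

### 1.3 Generic Environments

An agent that happens to be hard-wired to play $p$ has $\Lambda_T=0$. A lower bound must therefore allow some exceptional environments. Ours allow only a set of measure zero.

**Definition 1.** *Fix $h$ and $\sigma$. A* regular family *consists of a compact set $\mathcal P\subset\Delta^\circ$ of positive volume, a compact interval $I$ of positive length, and, for each $\theta=(p,U)\in\mathcal P\times I$, a noisy bandit NDP with payoffs $U+g_p(a,o)$. We require that:*

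- *$g_p$ is continuous in $p$, and $q_p=U\mathbf 1$.*
- *There are vectors $\ell_p\in\mathbb R^k$, continuous in $p$, and a constant $C$, such that $\ell_p\cdot\mathbf 1=1$ and $|\ell_p\cdot q_\pi-U|\le C|\pi-p|^2$ for all $\theta$ and $\pi$.*

The second condition says that one weighted average of the action values does not respond, to first order, to a change of policy.

Fix an agent. We say that a statement about its run and the policy $p$ holds *generically* if, in every regular family, it holds with probability one for Lebesgue-almost every $\theta$.

**Lemma 2.** *A statement that holds generically holds with probability one in both of the following cases.*

1. *The environment is Death in Damascus with a fixed $\sigma>0$, and $(c_0,c_1,c_2)$ lies outside a null set.*
2. *The environment is obtained from any fixed noisy bandit NDP by adding $v(a)$ to the rewards of each action $a$, the vector $v\in\mathbb R^k$ lies outside a null set, and $p$ is any fully mixed ratifiable policy of the result.*

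The null sets depend on the agent. All proofs are in the appendices.

## 2 Slow Convergence of Sample Averages

**Theorem 3.** *Draw $\theta$ uniformly from a regular family, and let the agent use sample averages. There is a constant $C$, depending only on the family and $Q_0$, such that for all $T\ge1$ and $L\ge1$,*

$$\mathbb P(\Lambda_T\le L)\le C\left[m_T\left(\frac{L^3}{T}\right)^{d/2}\right]^{1/(k+2)}. \tag{2}$$

If $m_t$ is bounded, this gives $\mathbb E\Lambda_T=\Omega(T^{1/3})$. The bound also controls individual environments and runs.

**Corollary 4.** *Let the agent use sample averages, with $m_t=O(t^\nu)$ for some $0\le\nu<d/2$. Then, generically,*

$$\liminf_{T\to\infty}\frac{\log\Lambda_T}{\log T}\ge\frac{1-2\nu/d}{3}.$$

*If $m_t$ is bounded, then generically $\limsup_T\Lambda_T/T^{1/3}>0$, and so $|\pi_t-p|$ is not $o(t^{-1/3})$.*

In an ordinary bandit, an $\epsilon$-Greedy agent with sample averages has logarithmic regret, given a lower bound on the gaps (Auer et al., 2002). In Death in Damascus, by contrast, every rule applied to those averages has polynomial regret for almost all payoffs.

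The argument sketched in the introduction ignores the common level of the $Q$-values, which an arbitrary rule might use as extra storage. The proof shows that this is impossible. An agent with small $\Lambda_T$ has almost no control over $\ell_p\cdot Q_t$.

## 3 Other Learning Rates

Smaller learning rates make the $Q$-values steadier, but also slower to reach their targets. The next theorem quantifies this. For $\omega\in(0,1]$ define

$$b=\min\{\omega,1/3\},\qquad \delta_t=\begin{cases}t^{-b}&\text{if }\omega\ne1/3,\\ t^{-1/3}\log t&\text{if }\omega=1/3.\end{cases} \tag{3}$$

**Theorem 5.** *Let the agent be shift-invariant, with $m_t$ bounded.*

1. *Suppose that $\alpha_t\ge\underline\alpha_t$ for a deterministic non-increasing sequence with $\sum_t\underline\alpha_t=\infty$. Generically, there are no $\rho\in(0,1)$ and $\tau>\rho$ for which both $\Lambda_T=O(T^\rho)$ and $|DQ_t|=O(t^{-\tau})$.*
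2. *If the agent has gain $\omega$, then generically $\limsup_T\delta_T\Lambda_T>0$.*

Part 1 covers every non-increasing, non-summable schedule, whether it is indexed by time or by visit count. Since $|DQ_t|\le2|Q_t-q_p|$, it says that the exponent at which the $Q$-values converge is at most the exponent at which $\Lambda_T$ grows. In particular, the policy and the $Q$-values cannot both converge at rate $O(t^{-\tau})$ for any $\tau>1/3$.

## 4 Matching Upper Bounds

### 4.1 Softmax Agents

Fix an exploration floor $\lambda\in(0,1/2)$. The *clipped softmax agent* with temperatures $\beta_t$ takes $\pi_t(1)$ to be the point of $[\lambda,1-\lambda]$ nearest to

$$\frac{\exp(Q_t(1)/\beta_t)}{\exp(Q_t(1)/\beta_t)+\exp(Q_t(2)/\beta_t)} .$$

**Theorem 6.** *Let a clipped softmax agent with gain $\omega\in(0,1]$ and temperatures $\beta_t=t^{-b}$ (for $t\ge1$) play Death in Damascus, with any $\sigma\ge0$ and any payoffs such that $\lambda<p(1)<1-\lambda$. Almost surely,*

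$$\pi_t\to p,\qquad \Lambda_T=O(T^b),\qquad |Q_t-q_p|=O(\delta_t).$$

With sample averages, the temperature $t^{-1/3}$ therefore gives the optimal order of regret among all rules. For each other gain it is the temperature $t^{-b}$ that gives the optimal order among shift-invariant rules, up to a logarithm when $\omega=1/3$. The gains $\omega<1/3$ attain $\rho=\tau=\omega$, so the trade-off in Theorem 5 is tight throughout that range.

### 4.2 Agents That Store a Policy

The rewards contain enough information to learn much faster. The following is the method of Robbins and Monro (1951), with rounding added.

**Proposition 7.** *For all $\kappa_0>0$ and $\lambda\in(0,1/2)$, there is an agent with $m_t=O(t^{1/2})$ that has $\mathbb E\Lambda_T=O(\log T)$ in every Death in Damascus problem with $\kappa\ge\kappa_0$ and $\lambda\le p(1)\le1-\lambda$.*

Compare this with Corollary 4 for $d=1$. A sample-average agent generically has polynomial regret if it receives $\nu\log_2t$ bits of side information with $\nu<1/2$. With $\frac12\log_2t+O(1)$ bits it can have logarithmic regret, and it then needs no $Q$-values at all.

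## 5 Related Work

### 5.1 Learning in games

Muthukumar et al. (2020) show that sampling noise prevents monotone, mean-based learners with optimal regret from converging to a mixed equilibrium. Theirs is the closest earlier idea to ours. The preprint arXiv:2612.22793 studies the convergence rates of rules based on action counts, also under a worst-case regret requirement. Durmann and Kleber (2026) limit how quickly a mean-based bandit algorithm can become greedy against adversarial rewards. Theorem 3 assumes neither monotonicity nor any guarantee against adversaries.

Fiegel et al. (2025) prove an $\Omega(T^{-1/4})$ last-iterate lower bound for uncoupled learning in zero-sum games with bandit feedback. There, play near equilibrium hides information from every algorithm. In our setting the information is available, by Proposition 7, and the obstruction lies in how the agent stores it.

Leslie and Collins (2005) study the convergence of $Q$-learning with smooth responses in games. Cesa-Bianchi et al. (2017) study cooling schedules in ordinary bandits. Our proof of Theorem 6 uses standard stochastic approximation tools.

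### 5.2 Policy-dependent environments and limited memory

Bell et al. (2021) restrict the possible limits of value-based agents and give an example of non-convergence, but prove no rates. Aryal et al. (2026) implement infra-Bayesian agents for Newcomblike problems. In performative prediction, rates are known for learners that update the deployed model directly (Mendler-Dünner et al., 2020) or output mixtures (Farina and Perdomo, 2026; Mandal, 2026). We know of no earlier lower bound on the rate that covers all maps from $Q$-values to policies.

Lower bounds for learners with finitely many states go back to Hellman and Cover (1970) and Leighton and Rivest (1986). Our agents hold real numbers, and it is the update rule that limits their useful precision. Our proofs combine a standard change of measure and a volume count with the theorem of Ball (1986).

## 6 Discussion and Further Work

Near a mixed ratifiable policy, the $Q$-values have to estimate equal rewards and also record the mixture. We have shown that these two tasks conflict, and have found the resulting exponents in Death in Damascus. This gives a quantitative reason to store the policy separately, as actor–critic methods do, even in Newcomblike problems where value-based learning finds the optimal policy.

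The results have limits. The lower bounds use the additive noise, so they do not cover the noise-free examples of Bell et al. as literally stated. They do not cover rules that read the exact visit counts, such as UCB, since the counts exceed our allowance of side information. We have proved matching upper bounds only for Death in Damascus. It remains open whether Theorem 5 holds without shift-invariance, and what happens with several states or with ratifiable policies that are not fully mixed.

## A Proof of Lemma 2

*Case 1.* Fix $\kappa$, and set $c_1=\kappa p(2)$, $c_2=\kappa p(1)$ and $g_p(a,o)=c_a(p(a)-\mathbb 1[o=a])$, where $o$ is Death's city. The payoffs $U+g_p$ are those of Death in Damascus. By (1), $p\cdot q_\pi=U$ for every $\pi$. So any $\mathcal P\times I$ gives a regular family, with $\ell_p=p$. Countably many such sets cover all $(p,U)$. Since $(\kappa,p,U)$ are smooth coordinates for $(c_0,c_1,c_2)$, Fubini's theorem gives the claim.

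*Case 2.* Let $q$ denote the values of the unshifted NDP. Define $\Theta:\Delta^\circ\times\mathbb R\to\mathbb R^k$ by $\Theta(p,U)=U\mathbf 1-q_p$. A policy $p\in\Delta^\circ$ is ratifiable after the shift $v$ exactly when $v=\Theta(p,U)$ for some $U$. The shifted payoffs are then $U+g_p(a,o)$, with $g_p(a,o)=R(a,o)-q_p(a)$.

By Sard's theorem, for almost every $v$ the derivative of $\Theta$ is invertible at all preimages of $v$. Where it is invertible, let $\ell_p$ be the $U$-component of its inverse. Then $\ell_p$ is continuous, $\ell_p\cdot\mathbf 1=1$, and $\pi\mapsto\ell_p\cdot q_\pi$ has zero derivative at $p$. By Taylor's theorem, the second condition of Definition 1 holds on compact subsets of this open set.

Countably many regular families therefore cover the set where the derivative is invertible. Their exceptional parameters form a null set. Its image under the locally Lipschitz map $\Theta$ is also null. ∎

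## B Proofs of Theorem 3 and Corollary 4

In this appendix and the next, $\theta$ is uniform in a regular family. The letters $c$ and $C$ denote positive constants that may change from line to line. In this appendix they depend only on the family and $Q_0$, except in the proof of Corollary 4. Write $u_s=\pi_s-p$. Let $\mathcal F_s$ contain $\theta$ and everything drawn before step $s$, so that $\pi_s$ is $\mathcal F_s$-measurable.

We use Ball's cube slicing theorem (Ball, 1986) in the following form. If $\xi_1,\dots,\xi_n$ are independent and uniform on $[-\sigma,\sigma]$ and $v\neq0$, then $\sum_iv_i\xi_i$ has density at most $1/(\sqrt2\,\sigma\|v\|_2)$.

The first lemma says that an agent that stays close to $p$ cannot keep its $Q$-values in a small set.

**Lemma 8.** *Let $1\le n\le t$, and suppose that the learning rates in steps $t-n,\dots,t-1$ are always at least $\alpha>0$. Put*

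$$w=\frac{\min\{n\alpha,1\}}{\sqrt n},\qquad W_t=\Big\{\sum_{s=t-n}^{t-1}|u_s|^2\le4\Big\}.$$

*For Borel sets $B\subset\mathbb R^k$ and $B'\subset\mathbb R^d$ determined by $\mathcal F_{t-n}$,*

$$\mathbb P(W_t,\ Q_t\in B\mid\mathcal F_{t-n})\le C\big(w^{-k}\operatorname{vol}B+e^{-cn}\big)^{1/2},$$

$$\mathbb P(W_t,\ DQ_t\in B'\mid\mathcal F_{t-n})\le C\big(w^{-d}\operatorname{vol}B'+e^{-cn}\big)^{1/2}.$$

*Proof.* Condition on $\mathcal F_{t-n}$ throughout. Let $\mu_\pi(a,o)=\pi(a)h(o\mid a,\pi)$. Let $\mathbb P^0$ be the law under which the next $n$ pairs $(a_s,o_s)$ are drawn independently from $\mu_p$, independently of the noise. Under $\mathbb P^0$ we still compute $Q_s$ and $\pi_s$ from the history by the agent's rules. The likelihood ratio of the true law to $\mathbb P^0$ is

$$\Gamma=\prod_s\frac{\mu_{\pi_s}(a_s,o_s)}{\mu_p(a_s,o_s)} .$$

Under $\mathbb P^0$, the conditional second moment of the factor for step $s$ is $1+\chi_s$, where

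$$\chi_s=\sum_{a,o}\frac{(\mu_{\pi_s}(a,o)-\mu_p(a,o))^2}{\mu_p(a,o)}\le C|u_s|^2 .$$

The inequality holds because $\mu_\pi$ is Lipschitz in $\pi$ and $\mu_p$ is bounded below on $\mathcal P$. It follows that $\mathbb E^0[\Gamma^2/\prod_s(1+\chi_s)]=1$, and that $\prod_s(1+\chi_s)\le C$ on $W_t$. By Cauchy–Schwarz, every event $E$ satisfies

$$\mathbb P(W_t\cap E)\le C\,\mathbb P^0(E)^{1/2}. \tag{4}$$

Under $\mathbb P^0$, every action is played at least $cn$ times, except with probability $Ce^{-cn}$. Condition on a sequence of pairs for which this holds. The learning rates are then fixed, and

$$Q_t(a)=\text{constant}+\sum_{s:\,a_s=a}v_s\xi_s,$$

where $s$ ranges over the $n$ steps. The weights satisfy

$$\sum_{s:\,a_s=a}v_s=1-\prod_{s:\,a_s=a}(1-\alpha_s)\ge1-e^{-cn\alpha}\ge c\min\{n\alpha,1\}.$$

There are at most $n$ weights, so their Euclidean norm is at least $cw$. The coordinates of $Q_t$ are thus independent, each with density at most $C/w$ by Ball's theorem. So $Q_t$ has density at most $Cw^{-k}$. Conditioning also on $Q_t(k)$ shows that $DQ_t$ has density at most $Cw^{-d}$. Now apply (4). ∎

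**Lemma 9.** *Let $T\ge8$ and $1\le L\le T/4$. Put $\epsilon=\sqrt{L/T}$ and $n=\lfloor T/(4L)\rfloor$, so that $n\ge T/(8L)$. Let $G_t=W_t\cap\{|u_t|\le4\epsilon\}$. Every event $E\subset\{\Lambda_T\le L\}$ satisfies*

$$\mathbb P(E)\le2\max_{T/2\le t<T}\mathbb P(E\cap G_t).$$

*Proof.* On $E$, at most $T/16$ times $t<T$ have $|u_t|>4\epsilon$. Each step lies in at most $n$ windows, so $W_t$ fails at no more than $nL/4\le T/16$ times. Hence $G_t$ holds for at least $T/4$ of the $\lfloor T/2\rfloor$ integers in $[T/2,T)$. Take expectations. ∎

*Proof of Theorem 3.* Put $\psi=m_T(L^3/T)^{d/2}$. By enlarging $C$ we may assume that $T\ge8$ and $\psi\le1$. Then $L^3\le T$, and Lemma 9 applies to $E=\{\Lambda_T\le L\}$. Fix $t\in[T/2,T)$. It suffices to bound $\mathbb P(E\cap G_t)$.

The learning rates before step $T$ are at least $1/T$, so Lemma 8 applies with $w=\sqrt n/T$. From $n\ge T/(8L)$ and $L^3\le T$ we get

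$$L+(TL)^{1/4}\le C\sqrt n,\qquad \epsilon^2/w\le C\sqrt{L^3/T},\qquad e^{-cn}\le C\psi. \tag{5}$$

**Step 1: the $Q$-values are close together.** Let $J_s=\mathbb 1[\Lambda_{s+1}\le L]$. This is $\mathcal F_s$-measurable, and it equals 1 on $E$ for all $s<T$. On every run,

$$\sum_{s<T}J_s|u_s|^2\le L,\qquad \sum_{s<T}J_s|u_s|\le\sqrt{TL}. \tag{6}$$

Define

$$S_a=\sum_{s<t}\mathbb 1[a_s=a](r_s-U),\qquad Y_a=\sum_{s<t}\big(\mathbb 1[a_s=a]-p(a)\big),\qquad e_a=Q_t(a)-U .$$

The summands of $S_a$ and $Y_a$ are bounded and have conditional means $O(|u_s|)$. Multiply them by $J_s$, and split each sum into its conditional means and a martingale. By (6),

$$\mathbb E[\mathbb 1_E(S_a^2+Y_a^2)]\le C(TL+T)\le CTL .$$

For sample averages $N_t(a)e_a=S_a$, even if $N_t(a)=0$. Equivalently,

$$t\,p(a)\,e_a=S_a-Y_ae_a. \tag{7}$$

Since $e_a$ is bounded, (7) gives the first inequality below. The second then follows by Cauchy–Schwarz.

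$$\mathbb E[\mathbb 1_Ee_a^2]\le C\epsilon^2,\qquad \mathbb E[\mathbb 1_E|Y_ae_a|]\le CL. \tag{8}$$

**Step 2: the agent cannot steer their level.** At each step, draw an auxiliary pair $(a'_s,o'_s)$ with conditional law $\mu_p$ given $\mathcal F_s$, maximally coupled to $(a_s,o_s)$. The two pairs differ with conditional probability at most $C|u_s|$. The noise $\xi_s$ is independent of both. We include the auxiliary pairs in the filtration; the agent does not see them. Put

$$X_s=\frac{\ell_p(a_s)}{p(a_s)}\big(g_p(a_s,o_s)+\xi_s\big),$$

and define $X_s'$ in the same way from $(a'_s,o'_s,\xi_s)$. Then $\mathbb E[X'_s\mid\mathcal F_s]=0$ and $\mathbb E[(X_s-X'_s)^2\mid\mathcal F_s]\le C|u_s|$. By Definition 1,

$$\mathbb E[X_s\mid\mathcal F_s]=(\ell_p\cdot q_{\pi_s}-U)+\sum_a\frac{\ell_p(a)u_s(a)}{p(a)}\big(q_{\pi_s}(a)-U\big)=O(|u_s|^2).$$

Let $Z=U+t^{-1}\sum_{s<t-n}X'_s$, which is $\mathcal F_{t-n}$-measurable. Given $\theta$, the $X'_s$ are independent, with a law that depends only on $p$. So given $p$ they are independent of $U$, and $Z$ has conditional density at most $1/\operatorname{length}(I)$. By (7),

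$$t(\ell_p\cdot Q_t-Z)=\sum_{s<t}(X_s-X'_s)+\sum_{s=t-n}^{t-1}X'_s-\sum_a\frac{\ell_p(a)}{p(a)}Y_ae_a .$$

We bound the expected absolute value of each term on $E$. In the first, insert $J_s$ and use (6). The conditional means contribute at most $CL$, and the martingale part at most $C(TL)^{1/4}$. The second term contributes at most $C\sqrt n$. The third contributes at most $CL$, by (8). With (5), this gives

$$\mathbb E\big[\mathbb 1_E\,|\ell_p\cdot Q_t-Z|\big]\le Cw. \tag{9}$$

**Step 3: the suitable $Q$-values have small volume.** Let $C_0$ be a deterministic bound on $|Q_t|$, and let $K\ge1$. Let $B$ be the set of $y\in\mathbb R^k$ such that

$$|y|\le C_0,\qquad |Dy|\le K\epsilon,\qquad \min_{j\le m_t}|\Phi_t(y,j)-p|\le4\epsilon,\qquad |\ell_p\cdot y-Z|\le Kw .$$

This set is determined by $\mathcal F_{t-n}$. By (8), (9) and Markov's inequality,

$$\mathbb P(E\cap G_t,\ Q_t\notin B)\le C/K .$$

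The first two conditions define a fixed set of volume at most $C(K\epsilon)^d$. For each $y$, the third holds with probability at most $Cm_T\epsilon^d$, because $p$ is uniform. Given $p$, the fourth holds with probability at most $CKw$. By Fubini's theorem and (5),

$$w^{-k}\,\mathbb E\operatorname{vol}B\le CK^km_T(\epsilon^2/w)^d\le CK^k\psi .$$

Lemma 8 and Jensen's inequality now give $\mathbb P(E\cap G_t)\le C/K+C(K^k\psi)^{1/2}$. Taking $K=\psi^{-1/(k+2)}$ proves (2). ∎

*Proof of Corollary 4.* Let $0<\rho<(1-2\nu/d)/3$, and take $L=T^\rho$ in (2). The bound is a negative power of $T$, so it is summable over $T=2^j$. The Borel–Cantelli lemma and the monotonicity of $\Lambda_T$ give $\liminf\log\Lambda_T/\log T\ge\rho$ almost surely.

If $m_t$ is bounded, then for every $x>0$, Fatou's lemma and (2) give

$$\mathbb P(\Lambda_T/T^{1/3}\to0)\le\liminf_T\mathbb P(\Lambda_T\le xT^{1/3})\le Cx^{3d/(2k+4)}.$$

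Let $x\to0$. By Fubini's theorem, both conclusions hold with probability one for almost every $\theta$. ∎

## C Proof of Theorem 5

**Lemma 10.** *Let an agent with gain $\omega$ play a noisy bandit NDP (here $\sigma=0$ is allowed) with a fully mixed ratifiable policy $p$. Almost surely, if $\Lambda_T=O(T^{1/3})$ then $|Q_t-q_p|=O(\delta_t)$.*

*Proof.* Write $q_p=U\mathbf 1$. On the stated event, $\sum_{s<t}|u_s|=O(t^{2/3})$ by Cauchy–Schwarz. A martingale with bounded increments is almost surely $O(t^{2/3})$. So the sums $S_a$ and $Y_a$ of Appendix B are $O(t^{2/3})$, and $N_t(a)\sim p(a)t$.

Fix $a$, and let $r^{(j)}$ be the reward of its $j$th play. By the above, $S(j)=\sum_{i\le j}(r^{(i)}-U)=O(j^{2/3})$. After $n$ plays of $a$, the error in its $Q$-value is

$$O(n^{-\omega})+\sum_{j\le n}v_j(r^{(j)}-U),\qquad v_j=\frac\omega j\prod_{i=j+1}^n\Big(1-\frac\omega i\Big)\le Cj^{\omega-1}n^{-\omega}.$$

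Since $v_{j+1}/v_j=j/(j+1-\omega)$, we have $0\le v_j-v_{j+1}\le v_j/j$. Summation by parts bounds the error by

$$O\Big(n^{-\omega}+n^{-1/3}+n^{-\omega}\sum_{j\le n}j^{\omega-4/3}\Big)=O(\delta_n).\qquad∎$$

*Proof of Theorem 5.* Let $T,L,\epsilon,n$ be as in Lemma 9, and let $\delta>0$. Suppose that the learning rates before step $T$ are at least $\alpha$. For $t\in[T/2,T)$ put

$$B'=\Big\{z\in\mathbb R^d:\ |z|\le\delta,\ \min_{j\le m_t}|\Phi_t((z,0),j)-p|\le4\epsilon\Big\}.$$

By shift-invariance, $G_t$ and $|DQ_t|\le\delta$ together imply $DQ_t\in B'$. Since $m_t$ is bounded, $\mathbb E\operatorname{vol}B'\le C(\delta\epsilon)^d$. Also $\epsilon/w\le C\max\{1,L/(T\alpha)\}$. Lemmas 8 and 9 give

$$\mathbb P\Big(\Lambda_T\le L,\ \max_{T/2\le t<T}|DQ_t|\le\delta\Big)\le C\Big[\max\Big\{\delta,\frac{\delta L}{T\alpha}\Big\}^d+e^{-cT/L}\Big]^{1/2}. \tag{10}$$

*Part 1.* Fix rationals $\rho\in(0,1)$ and $\tau>\rho$, and an integer $K\geq1$. Take $L=KT^\rho$, $\delta=KT^{-\tau}$ and $\alpha=\underline\alpha_T$. The series $\sum T^{\rho-\tau-1}$ converges and $\sum\underline\alpha_T$ diverges, so $\liminf T^{\rho-\tau-1}/\underline\alpha_T=0$. The right side of (10) therefore tends to zero along a subsequence. So the probability that the event in (10) holds for all large $T$ is zero. A countable union over $\rho,\tau,K$ gives the claim.

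*Part 2.* Fix an integer $K\ge1$ and a number $x>0$. Take $L=x/\delta_T$, $\delta=K\delta_T$ and $\alpha=\omega/T$. By (10) and Fatou's lemma, the event

$$\Big\{\delta_T\Lambda_T\to0,\text{ and }\max_{T/2\le t<T}|DQ_t|\le K\delta_T\text{ for all large }T\Big\}$$

has probability at most $C(Kx/\omega)^{d/2}$. Since $x$ is arbitrary, it is null. By Lemma 10, the union of these events over $K$ contains $\{\delta_T\Lambda_T\to0\}$ up to a null set. ∎

## D Proof of Theorem 6

We use a standard fact from stochastic approximation.

**Lemma 11.** *Suppose that $x_{t+1}-x_t=\eta_t(\phi_t+\zeta_t)\to0$, where $\eta_t>0$, $\sum\eta_t=\infty$ and $\sum\eta_t\zeta_t$ converges. Suppose also that, for some $c>0$, we have $\phi_t\le-c$ at all large $t$ with $x_t\ge\bar x$. Then $\limsup x_t\le\bar x$. The mirror statement holds for $\liminf$.*

*Proof.* The sequence cannot remain in $[\bar x,\infty)$ forever, since it would then tend to $-\infty$. Each late visit to this interval starts within $o(1)$ of $\bar x$. During the visit, the sequence rises by at most a block sum from the tail of $\sum\eta_t\zeta_t$, which is $o(1)$. ∎

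*Proof of Theorem 6.* Identify a policy with its probability of action 1. All asymptotic statements hold almost surely, with constants that may depend on the run. Put

$$D_t=Q_t(1)-Q_t(2),\qquad f_t=\frac{N_t(1)+1}{t+2},\qquad u_t=\pi_t-p,\qquad y_t=f_t-p .$$

The $Q$-values are bounded. By the martingale strong law, $f_t\in[\lambda/2,1-\lambda/2]$ for all large $t$.

Below, $\zeta_t,\zeta'_t,\zeta''_t$ denote martingale differences that are bounded by a constant whenever $f_t$ is in this interval. Setting them to zero at the other times changes only finitely many terms. All step sizes that we use are square-summable. So the series in Lemma 11 converges in each application.

Define a polynomial of degree at most two by

$$F_t(\pi)=\frac{\pi}{f_t}\big(q_\pi(1)-Q_t(1)\big)-\frac{1-\pi}{1-f_t}\big(q_\pi(2)-Q_t(2)\big).$$

Its two terms, evaluated at $\pi_t$ and multiplied by $\omega/(t+2)$, are the expected increments of $Q_t(1)$ and $-Q_t(2)$. So the expected increment of $D_t$ is $\omega F_t(\pi_t)/(t+2)$.

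**Step 1: $D_t\to0$.** By (1), $q_\pi(1)$ decreases in $\pi$ and $q_\pi(2)$ increases. Lemma 11 therefore shows that both

$$Q_t(1)-q_{1-\lambda}(1)\quad\text{and}\quad q_{1-\lambda}(2)-Q_t(2)$$

have non-negative lower limits. Their sum is $D_t+\kappa(1-\lambda-p)$. In $-F_t(1-\lambda)$ they have bounded coefficients that are at least $\lambda$. This gives the first inequality below, and the second is symmetric:

$$F_t(1-\lambda)\le-\lambda\big(D_t+\kappa(1-\lambda-p)\big)+o(1),\qquad F_t(\lambda)\ge\lambda\big(\kappa(p-\lambda)-D_t\big)-o(1).$$

For fixed $\bar x>0$ and large $t$, $D_t\ge\bar x$ forces $\pi_t=1-\lambda$, and $D_t\le-\bar x$ forces $\pi_t=\lambda$. Lemma 11 gives $D_t\to0$.

Consequently there is $c_*>0$ with $F_t(\lambda)\ge c_*$ and $F_t(1-\lambda)\le-c_*$ for all large $t$. We can then write

$$F_t(\pi)=(\hat\pi_t-\pi)H_t(\pi), \tag{11}$$

with $\hat\pi_t\in(\lambda,1-\lambda)$ and $H_t$ affine. We have $H_t\ge c_*$ at both ends of $[\lambda,1-\lambda]$, and hence on the whole interval.

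**Step 2: $\pi_t-\hat\pi_t\to0$.** The coefficients of $F_t$ change by $O(1/t)$ per step. By (11),

$$|\hat\pi_{t+1}-\hat\pi_t|\le|F_{t+1}(\hat\pi_t)|/c_*=O(1/t).$$

Let $x_t=t^bD_t$, which is the log-odds of the unclipped policy, and let $\eta_t=t^{b-1}$. Then

$$x_{t+1}-x_t=\eta_t\big(\omega F_t(\pi_t)+bD_t+O(1/t)+\zeta_t\big). \tag{12}$$

So $x_t-\operatorname{logit}\hat\pi_t$ has increments $\eta_t(\omega F_t(\pi_t)+o(1)+\zeta_t)$. Suppose that this difference is at least a fixed $\bar x>0$. Then either $\pi_t=1-\lambda$, or $\pi_t-\hat\pi_t$ is bounded below by a positive constant. In both cases $F_t(\pi_t)$ is at most a negative constant. The other sign is symmetric. Lemma 11 gives $x_t-\operatorname{logit}\hat\pi_t\to0$, and so $\pi_t-\hat\pi_t\to0$.

**Step 3: $\pi_t\to p$ and $Q_t\to U\mathbf 1$.** Let $V_t=f_tQ_t(1)+(1-f_t)Q_t(2)$. By Step 1, both $Q$-values are $V_t+o(1)$. Using (1),

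$$\begin{aligned}V_{t+1}-V_t&=\frac{\omega\,(r_t-Q_t(a_t))}{t+2}+(f_{t+1}-f_t)D_{t+1}\\&=\frac{\omega}{t+2}\big(U-\kappa u_t^2-V_t+o(1)+\zeta'_t\big).\end{aligned} \tag{13}$$

Hence $\limsup V_t\le U$ by Lemma 11. Evaluating $F_t$ at $p$ now gives

$$F_t(p)=-y_t\,\frac{\max\{U-V_t,0\}}{f_t(1-f_t)}+o(1).$$

By (11) and Step 2, $u_t=-K_ty_t+o(1)$ for some bounded $K_t\ge0$. On the other hand,

$$y_{t+1}-y_t=\frac{u_t-y_t+\zeta''_t}{t+3}.$$

Lemma 11 gives $y_t\to0$, and so $u_t\to0$. Applying the lemma to (13) again gives $V_t\to U$.

**Step 4: the rate.** Write $e_a=Q_t(a)-U$. Substituting (1) into the definition of $F_t$ gives the identity

$$F_t(\pi_t)=-\Big(\frac{c_1\pi_t}{f_t}+\frac{c_2(1-\pi_t)}{1-f_t}\Big)u_t-D_t-(u_t-y_t)\Big(\frac{e_1}{f_t}+\frac{e_2}{1-f_t}\Big).$$

By Step 3, the first bracket tends to $\kappa$ and the last to zero.

Since $\pi_t\to p$, clipping eventually stops. Thus $z_t=x_t-\operatorname{logit}p$ tends to zero, $u_t=(p(1-p)+o(1))z_t$, and $D_t=O(t^{-b})$. We also have $(\omega-b)D_t=O(\sqrt{\eta_t})$, because either $b=\omega$ or $b=1/3$. So (12) becomes

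$$z_{t+1}-z_t=\eta_t\Big(-\big(\omega\kappa p(1-p)+o(1)\big)z_t+o(1)\,y_t+O(\sqrt{\eta_t})+\zeta_t\Big).$$

By Young's inequality, there is $c>0$ such that for large $t$,

$$\frac{z_{t+1}^2-z_t^2}{\eta_t}\le-cz_t^2+o(1)\,y_t^2+O(\eta_t)+2z_t\zeta_t. \tag{14}$$

Let $A_T=\sum_{t<T}z_t^2$, so that $\Lambda_T\le A_T+O(1)$. We sum (14) up to $T-1$ and use three estimates.

- Since $1/\eta_t-1/\eta_{t-1}\to0$, summation by parts bounds the sum of the left sides below by $-o(A_T)-O(1)$.
- The martingale strong law gives $\sum_{t<T}z_t\zeta_t=o(A_T)+O(1)$.
- Azuma's inequality and the Borel–Cantelli lemma give $y_t=t^{-1}\sum_{s<t}u_s+O(\sqrt{\log t/t})$. By Hardy's inequality, $\sum_{t<T}y_t^2\le8\Lambda_T+O(\log^2T)$.

Together these give

$$(c-o(1))A_T\le O\Big(\sum_{1\le t<T}\eta_t+\log^2T\Big)=O(T^b).$$

So $\Lambda_T=O(T^b)$. Since $b\le1/3$, Lemma 10 gives the bound on $|Q_t-q_p|$. ∎

## E Proof of Proposition 7

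Again identify a policy with its probability of action 1. The agent computes numbers $z_t\in[\lambda,1-\lambda]$ from the history, starting at $z_0=1/2$. Its policy $\pi_t$ is the point nearest to $z_t$ in an evenly spaced grid of $m_t=\lceil\sqrt{t+1}\rceil+1$ points spanning $[\lambda,1-\lambda]$, and $M_t$ is the index of that point. Define

$$\hat g_t=r_t\Big(\frac{\mathbb 1[a_t=1]}{\pi_t}-\frac{\mathbb 1[a_t=2]}{1-\pi_t}\Big),$$

and let $z_{t+1}$ be the projection of $z_t+2\hat g_t/(\kappa_0(t+2))$ onto $[\lambda,1-\lambda]$.

The variable $\hat g_t$ is bounded. By (1), its conditional mean is $-\kappa(\pi_t-p)$. Since $(\pi_t-z_t)^2\le1/(t+1)$,

$$2(z_t-p)(\pi_t-p)\ge(z_t-p)^2-\frac1{t+1}.$$

Projection does not increase the distance to $p$, and $\kappa\ge\kappa_0$. Therefore

$$\mathbb E(z_{t+1}-p)^2\le\Big(1-\frac2{t+2}\Big)\mathbb E(z_t-p)^2+\frac{C}{(t+2)^2}.$$

By induction, $\mathbb E(z_t-p)^2\le\max\{C,1\}/(t+1)$. Hence $\mathbb E(\pi_t-p)^2=O(1/t)$, and $\mathbb E\Lambda_T=O(\log T)$. ∎
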